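# Almost isometries on large subspaces of $\ell_p^N$

Claude

*Autonomous unpublished manuscript*

## Introduction.

Bourgain, Lindenstrauss and Milman [BLM] proved that, for $1\le r<s\le2$, an $n$-dimensional subspace of $L_s$ embeds with distortion $1+\varepsilon$ into $\ell_r^N$ with $N$ proportional to $n$. Johnson and Schechtman [JS] derived this by repeated random selection of coordinates, noting that their argument loses the right dependence on $\varepsilon$. It is now known that, for $1\le p<2$, every $n$-dimensional subspace of $L_p$ can be sampled at $C_pn/\varepsilon^2$ weighted points with distortion $1+\varepsilon$ ([RR], [DK]). So an $n$-dimensional subspace of $\ell_p^N$ can lose half of its coordinates while its norm changes by only $C_p\sqrt{n/N}$. Exact isometries have no such freedom. If $p$ is not an even integer, an isometry from a subspace of $\ell_p^N$ into $L_p$ can only replace the unit vectors by disjointly supported functions (Plotkin [Pl], Rudin [R], Hardin [H]).

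We show that this rigidity persists in a range of $\varepsilon$ which depends only on the ratio $N/n$. If $1\le p<2$ and

$$\varepsilon\le c(p,\eta)\,\frac nN\Big(\log\frac{2N}n\Big)^{-10},$$

then every $(1+\varepsilon)$-embedding into $L_p$ of an $n$-dimensional subspace of $\ell_p^N$ is within $\eta$ of an isometry on a subspace of dimension at least $(1-\eta)n$ (Corollary 5). This comes from a Hölder estimate for the inverse of the $p$-cosine transform at isotropic measures with $N$ atoms (Theorem 1). That estimate holds for every $p>0$ which is not an even integer, and it needs no separation of the atoms.

The earlier stability results known to us are of two kinds. Those of Dor [D], Schechtman [S] and Alspach [A] are dimension-free but concern the whole space, that is, $n=N$. Those for general subspaces depend on $n$ ([FLMT], [XZ]); for $p=1$ the known Hölder exponents tend to zero as $n$ grows ([BL], [HS]).

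The power of $n/N$ in the displayed condition cannot be lowered below $1/2$. We prove that $\sqrt{n/N}$ is the exact threshold when the atoms have equal weights and are nearly orthogonal, but we do not determine the threshold in general.

Two applications do reach the scale $\sqrt{n/N}$. For $1\le p<2$, an $n$-dimensional subspace of $L_p$ needs $cn/\varepsilon^2$ coordinates unless most of it is already close to the span of $C(\varepsilon)n$ disjoint functions (Theorem 9). For $1\le r<s\le2$ and $\varepsilon\ge n^{-1/2}$, the least $N$ in the theorem of [BLM] is of order $n/\varepsilon^2$ for *every* $n$-dimensional subspace of $L_s$ (Theorem 10). Nearly optimal lower bounds were known for specially constructed subspaces of $L_r$ ([LWW], [Li2]).

## The main results.

All spaces are real, $L_p=L_p[0,1]$, and $|\cdot|$ is the Euclidean norm. Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $p$. For a probability measure $\mu$ on $S^{n-1}$ put

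$$\|x\|_\mu=\Big(\int|\langle x,u\rangle|^p\,d\mu(u)\Big)^{1/p}.$$

We study pairs of probability measures such that

$$\big|\,\|x\|_\mu^p-\|x\|_\nu^p\,\big|\le\varepsilon\|x\|_\mu^p\qquad\text{for all }x\in\mathbf R^n,\tag{1}$$

and we write $\sigma=\mu-\nu$. Identify $u$ with $-u$ and use the metric $d(u,v)=(1-\langle u,v\rangle^2)^{1/2}$. Let $W(\mu,\nu)^2$ be the minimum of $\int d^2\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$. Call $\mu$ *$K$-spread* if $\int u\otimes u\,d\mu\le\frac KnI$, and *isotropic* if this integral equals $\frac1nI$.

A linear map $T:\mathbf R^n\to L_p$ has the form $Tx=\langle x,\xi\rangle$ with $\xi:[0,1]\to\mathbf R^n$. Call $T$ *normalized* if $\int|\xi|^p=1$. Then $\|Tx\|=\|x\|_\nu$, where $\nu$, the *measure of $T$*, is the law of $\xi/|\xi|$ under the density $|\xi|^p$. By Lewis's lemma ([Le]; [SZ] for $p<1$), every $n$-dimensional subspace of $L_p$ is the range of a normalized map with isotropic measure. For a subspace of $\ell_p^N$ this map is $x\mapsto(w_j^{1/p}\langle x,v_j\rangle)_j$, and its measure is $\sum w_j\delta_{v_j}$.

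Suppose that $p\le2$, $\varepsilon\le1$ and $\|x\|_\mu\le\|Tx\|\le(1+\varepsilon)\|x\|_\mu$. Averaging over a Gaussian $x$ gives $1\le\int|\xi|^p\le(1+\varepsilon)^p$. So normalizing $T$ changes it by at most $\varepsilon$ in norm, and its measure then satisfies (1) with $3\varepsilon$ in place of $\varepsilon$.

**Theorem 1.** *Let $p>0$ not be an even integer and let $N\ge n$. Let $\mu$ be a $2$-spread probability measure supported on at most $N$ points of $S^{n-1}$. Then every probability measure $\nu$ satisfying (1) satisfies*

$$W(\mu,\nu)^2\le C\,\log\frac{2N}n\,\Big(\frac{\varepsilon N}n\Big)^{2/(p+18)}.$$

**Remark 2:** For even $p$ this fails with $\varepsilon=0$: take two rotations of $p/2+1$ equally spaced lines in the plane. For $p=1$, by Cauchy's projection formula, it is a stable form of Aleksandrov's projection theorem at symmetric polytopes with isotropic surface area measure.

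Write $u^m=u^{\otimes m}$ and $\rho_m(\mu)=\int u^m\otimes u^m\,d\mu$. This is a positive operator of trace one on $(\mathbf R^n)^{\otimes m}$. We show first that (1) determines $\rho_m$ approximately in the trace norm, and then that $\rho_m$ determines the measure approximately once $m$ is large compared with $\log(2N/n)$.

Let $\gamma$ be a standard normal variable and set $\phi_\tau(t)=\mathbf E|t+\sqrt\tau\gamma|^p$. Then

$$\partial_\tau\phi_\tau=\tfrac12\phi_\tau'',\qquad|\phi_\tau^{(j)}|\le C_j\,\tau^{(p-j)/2}\quad\text{for integers }j\ge p.\tag{2}$$

For the bound, scale to $\tau=1$ and split $|t|^p$ into a bounded compactly supported function and a smooth function with bounded $j$-th derivative. Differentiating $\mathbf E\phi_\tau(\gamma)=(1+\tau)^{p/2}\mathbf E|\gamma|^p$ gives

$$\mathbf E\phi_\tau^{(2j)}(\gamma)=p(p-2)\cdots(p-2j+2)\,(1+\tau)^{p/2-j}\,\mathbf E|\gamma|^p.\tag{3}$$

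Below, $y,g,g'$ are independent standard Gaussian vectors in $\mathbf R^n$.

**Lemma 3.** *Under the assumptions of Theorem 1, if $m\ge2$ is an integer and $\varepsilon\le\frac nNm^{-9-p/2}$, then $\|\rho_m(\mu)-\rho_m(\nu)\|_{\rm tr}\le C/m$.*

**Proof:** Let $k=\lceil p/2\rceil$ and

$$\phi=\sum_{i=0}^k(-1)^{k-i}\binom ki\phi_{(i+1)/m}=2^{-k}\int_{[0,1/m]^k}\phi^{(2k)}_{1/m+s_1+\dots+s_k}\,ds.$$

By (2), $|\phi''|\le Cm^{1-p/2}$. Expand $\phi'=\sum b_jh_j$ in orthonormal Hermite polynomials, so that $b_j=\mathbf E\phi^{(j+1)}(\gamma)/\sqrt{j!}$. Since $p$ is not an even integer, Stirling's formula gives

$$|p(p-2)\cdots(p-2j+2)|\ge c\,2^jj!\,j^{-1-p/2}.$$

Using (3) with $j=m+k$ we get $|\mathbf E\phi^{(2m)}(\gamma)|\ge c\,2^mm!\,m^{-1-p/2}$. As $(2^mm!)^2\ge(2m)!$, it follows that

$$b_{2m-1}^2\ge c\,m^{-1-p}.\tag{4}$$

Let $Q$ be the spectral projection of $\int u\otimes u\,d(\mu+\nu)$ for the interval $[0,m^3/n]$. The rank of $I-Q$ is at most $2n/m^3$. Hence $\int|u-Qu|^2d\mu\le4/m^3$, and

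$$\int|Qu|^{2m}d\mu\ge1-4/m^2.\tag{5}$$

Define the even function

$$f(x)=\mathbf E\int\phi\big(\langle Qx+(I-Q)g,u\rangle\big)\,d\sigma(u).$$

The first formula for $\phi$ exhibits $f$ as a combination of Gaussian averages of $\|\cdot\|_\mu^p-\|\cdot\|_\nu^p$. So (1) gives

$$|f(x)|\le C\varepsilon(1+\|Qx\|_\mu^p).\tag{6}$$

By the choice of $Q$, the Hessian of $f$ has operator norm at most $\Lambda=Cm^{4-p/2}/n$ everywhere. Put $z=\nabla f(y)/\Lambda$; note that $Qz=z$. By Taylor's formula,

$$f(y+z)-f(y)\ge|\nabla f(y)|^2/(2\Lambda).$$

For each unit vector $u$, the variable $\langle z,u\rangle$ is an odd $1$-Lipschitz function of $y$. By Gaussian concentration, $\mathbf E\|z\|_\mu^p\le C$. Taking expectations and using (6), we obtain $\mathbf E|\nabla f(y)|^2\le C\varepsilon\Lambda$.

On the other hand, $\langle Qy+(I-Q)g,u\rangle$ and $\langle Qy+(I-Q)g',v\rangle$ are standard normal with correlation $\langle Qu,Qv\rangle$. Therefore

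$$\mathbf E|\nabla f(y)|^2=\sum_jb_j^2\iint\langle Qu,Qv\rangle^{j+1}d\sigma(u)\,d\sigma(v),$$

and every term is nonnegative. Put $P=Q^{\otimes m}$ and $\Delta=P(\rho_m(\mu)-\rho_m(\nu))P$. The term $j=2m-1$, together with (4), gives

$$\|\Delta\|_{\rm HS}^2=\iint\langle Qu,Qv\rangle^{2m}d\sigma\,d\sigma\le\frac{C\varepsilon\,m^{5+p/2}}n\le\frac C{Nm^4}.$$

Since $\rho_m(\mu)$ has rank at most $N$, the operator $\Delta$ has at most $N$ positive eigenvalues. Their sum is therefore at most $C/m^2$. By (5), $\operatorname{tr}\Delta\ge-4/m^2$. Hence $\|\Delta\|_{\rm tr}\le C/m^2$. In particular, (5) holds for $\nu$ as well, with $C$ in place of $4$.

Finally, $\|\zeta\otimes\zeta-P\zeta\otimes P\zeta\|_{\rm tr}\le2(1-|P\zeta|^2)^{1/2}$ for every unit vector $\zeta$. So compression by $P$ moves each of $\rho_m(\mu)$ and $\rho_m(\nu)$ by at most $C/m$ in the trace norm. ∎

The next proof uses the square root measurement of quantum information theory [HW]. The Claim in it is a case of Miclo's entropy inequality [Mi], extended to matrices in [MSW]; we include the proof.

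**Lemma 4.** *Let $\mu=\sum_{j=1}^Nw_j\delta_{v_j}$ be $2$-spread, let $\nu$ be any probability measure on $S^{n-1}$, and let $m\ge2$. Then*

$$W(\mu,\nu)^2\le\frac{\log(2N/n)}{m-1}+2\|\rho_m(\mu)-\rho_m(\nu)\|_{\rm tr}.$$

**Proof:** Let $G_l$ be the matrix with entries $\sqrt{w_iw_j}\,\langle v_i,v_j\rangle^l$. It is positive and has trace one. Let $H_l=-\operatorname{tr}G_l\log G_l$.

**Claim:** $H_{l+1}-H_l\ge\sum_{i,j}(G_l^{1/2})_{ij}^2\,d(v_i,v_j)^2$.

The nonzero eigenvalues of $G_1$ are those of $\int u\otimes u\,d\mu$, so $H_1\ge\log(n/2)$. Also $H_m\le\log N$. By the Claim there is $1\le l\le m-1$ such that $G=G_l$ satisfies

$$\sum_{i,j}(G^{1/2})_{ij}^2\,d(v_i,v_j)^2\le\frac{\log(2N/n)}{m-1}=:\alpha.\tag{7}$$

Let $V$ send the $j$-th unit vector of $\mathbf R^N$ to $\sqrt{w_j}\,v_j^l$. Then $V^*V=G$ and $VV^*=\rho_l(\mu)=:\rho$. Hence $V^*\rho^{-1/2}V=G^{1/2}$, the inverse being taken on the range of $\rho$. Put

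$$E_j=w_j\,(\rho^{-1/2}v_j^l)\otimes(\rho^{-1/2}v_j^l),\qquad k_j(u)=\langle E_ju^l,u^l\rangle\ge0.$$

The sum of the $E_j$ is an orthogonal projection, so $\sum_jk_j\le1$. Moreover $w_ik_j(v_i)=(G^{1/2})_{ij}^2$. Therefore

$$\int k_j\,d\mu=G_{jj}=w_j,\qquad\sum_j\int k_j(u)\,d(u,v_j)^2\,d\mu(u)\le\alpha.$$

Let $\beta=\|\rho_m(\mu)-\rho_m(\nu)\|_{\rm tr}$ and $w_j'=\int k_j\,d\nu$. Test $\rho_m(\mu)-\rho_m(\nu)$ against the contractions $\sum\pm E_j\otimes I$ and $\sum E_j\otimes(I-v_j\otimes v_j)\otimes I$, where the last factor acts on the remaining copies of $\mathbf R^n$, if any. This gives

$$\sum_j|w_j-w_j'|\le\beta,\qquad\sum_j\int k_j(u)\,d(u,v_j)^2\,d\nu(u)\le\alpha+\beta.$$

Transport the measure $\min(1,w_j/w_j')\,k_j\,d\nu$ to $v_j$ for each $j$ with $w_j'>0$. This partial coupling has mass at least $1-\beta$ and cost at most $\alpha+\beta$. Since $d\le1$, completing it costs at most $\beta$ more.

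It remains to prove the Claim. Let $\Phi$ be entrywise multiplication by the matrix $(\langle v_i,v_j\rangle)$. It preserves positivity, the trace and the identity, and $G_{l+1}=\Phi(G_l)$. Let $(e_a)$ and $(f_b)$ be orthonormal eigenbases of $G_l$ and $G_{l+1}$, with eigenvalues $\lambda_a$ and $\lambda_b'$. The matrix $M_{ba}=\langle\Phi(e_a\otimes e_a)f_b,f_b\rangle$ is doubly stochastic, and $\lambda'=M\lambda$.

A nonnegative random variable $Z$ satisfies

$$\mathbf EZ^2\log Z^2-\mathbf EZ^2\log\mathbf EZ^2\ge\mathbf EZ^2-(\mathbf EZ)^2.$$

Indeed, when $\mathbf EZ^2=1$, the inequality $\log Z\ge1-1/Z$ bounds the left side below by $2(1-\mathbf EZ)\ge1-(\mathbf EZ)^2$. Apply this to $a\mapsto\sqrt{\lambda_a}$ with each row of $M$ as the probability, and sum over the rows:

$$H_{l+1}-H_l\ge1-\sum_b\langle\Phi(G_l^{1/2})f_b,f_b\rangle^2\ge\|G_l^{1/2}\|_{\rm HS}^2-\|\Phi(G_l^{1/2})\|_{\rm HS}^2.$$

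The last expression is the right side of the Claim. ∎

**Proof of Theorem 1:** Let $m$ be the integer part of $(n/(\varepsilon N))^{2/(p+18)}$. If $m<2$, the assertion follows from $W\le1$. Otherwise combine Lemmas 3 and 4. ∎

**Corollary 5.** *Let $1\le p<2$ and $0<\eta<1$. There is $c=c(p,\eta)>0$ with the following property. Let $X$ be an $n$-dimensional subspace of $\ell_p^N$, and let $T:X\to L_p$ be linear with $\|x\|\le\|Tx\|\le(1+\varepsilon)\|x\|$, where*

$$\varepsilon\le c\,\frac nN\Big(\log\frac{2N}n\Big)^{-10}.$$

*Then there are a linear isometry $U:X\to L_p$ and a subspace $Y\subseteq X$ with $\dim Y\ge(1-\eta)n$ such that $\|(T-U)|_Y\|\le\eta$.*

**Proof:** Identify $X$ with $(\mathbf R^n,\|\cdot\|_\mu)$, where $\mu=\sum w_j\delta_{v_j}$ is isotropic. Normalize $T$, write $Tx=\langle x,\xi\rangle$ and $u=\xi/|\xi|$, and let $\nu$ be the measure of $T$.

**Claim:** Let $v:[0,1]\to S^{n-1}$ be measurable with $\int d(u,v)^2|\xi|^p\le\omega^2$. Choose a function $\chi=\pm1$ with $\chi\langle u,v\rangle\ge0$, and put $Ux=\chi|\xi|\langle x,v\rangle$. Then $\|Tx-Ux\|\le C(\eta)\,\omega\,\|x\|_\mu$ on a subspace of dimension at least $(1-\eta)n$.

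Let $B=\int(u-\chi v)\otimes(u-\chi v)\,|\xi|^p$. Since $p\le2$, we have $\|Tx-Ux\|^2\le\langle Bx,x\rangle$. Since $|u-\chi v|^2\le2d(u,v)^2$, the trace of $B$ is at most $2\omega^2$. So $\langle Bx,x\rangle\le4\omega^2|x|^2/(\eta n)$ on a subspace of codimension at most $\eta n/2$.

It now suffices to find another subspace of codimension at most $\eta n/2$ on which $|x|/\sqrt n\le C(\eta)\|x\|_\mu$. The unit ball of $\|\cdot\|_\mu$ contains $\sqrt nB_2^n$, whose volume is at least $2^n$. As in [B], the Brascamp–Lieb inequality gives

$$\int e^{-n\|x\|_\mu^p}dx\le\Big(\int e^{-|t|^p}dt\Big)^n\le2^n,$$

so the unit ball has volume at most $(2e)^n$. By the volume ratio theorem ([P], Theorem 6.1), for each $1\le q<n$ there is a subspace of codimension $q$ on which $|x|/\sqrt n\le(4\pi e)^{n/q}\|x\|_\mu$. Take $q=\lfloor\eta n/2\rfloor$. If this is zero, then $n<2/\eta$, and we use instead the bound $|x|\le n^{1/p}\|x\|_\mu$, which follows from isotropy. This proves the Claim.

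Take an optimal coupling of $\nu$ and $\mu$. The measure $|\xi|^p\,dt$ is atomless, so Lyapunov's theorem in the form of [DWW] replaces the coupling by a partition $(A_j)$ of $[0,1]$ with

$$\int_{A_j}|\xi|^p=w_j,\qquad\sum_j\int_{A_j}d(u,v_j)^2|\xi|^p=W(\mu,\nu)^2.$$

Put $v=v_j$ on $A_j$. The map $U$ of the Claim is then an isometry. Since $20/(p+18)\ge1$, Theorem 1 makes $W(\mu,\nu)$ as small as we wish when $c$ is small. ∎

For $\rho_2$ there is an estimate which works up to the scale $\sqrt{n/N}$. We test (1) on Gaussian vectors whose covariance depends on their mean. Related perturbations of a random vector appear in [BMO] and [BELM]. Let $\mathcal S$ be the space of symmetric $n\times n$ matrices with the Hilbert–Schmidt inner product.

**Proposition 6.** *Let $0<p<2$. Let $\mu,\nu$ be probability measures satisfying (1) with $\varepsilon\le1$, and let $\mu$ be $K$-spread. Let $A$ be a self-adjoint operator on $\mathcal S$ with $\|A\|_{\rm HS}^2\le N$ and $\|A(u\otimes u)\|_{\rm HS}\le2$ for all $u\in S^{n-1}$. Then*

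$$\Big|\int\langle A(u\otimes u),u\otimes u\rangle\,d\sigma(u)\Big|\le C\big(\varepsilon\sqrt{KN/n}\big)^{p/(p+2)}.$$

**Proof:** Denote the integrand by $a(u)$. Put $M=A(y\otimes y-I)$, $y_u=\langle y,u\rangle$, and

$$q_u=\langle Mu,u\rangle=\langle y\otimes y-I,A(u\otimes u)\rangle.$$

The random element $y\otimes y-I$ of $\mathcal S$ has mean zero and covariance twice the identity. Its conditional expectation given $y_u$ is $(y_u^2-1)\,u\otimes u$. Hence

$$\mathbf E\|M\|_{\rm HS}^2\le2N,\qquad\mathbf Eq_u^2\le8,\qquad\mathbf E(q_u\mid y_u)=(y_u^2-1)\,a(u).\tag{8}$$

Let $0<\theta\le1$, $t=\theta\sqrt{n/(KN)}$, and

$$x_\pm=y+g'+(I\pm tM)g.$$

Given $y$, the variable $\langle x_\pm,u\rangle$ is normal with mean $y_u$ and variance $\tau_\pm=1+|u\pm tMu|^2$. Note that $\tau_+-\tau_-=4tq_u$.

If $\tau$ lies between $\tau_-$ and $\tau_+$, then $\tau\ge1$ and $|\tau-2|\le2|tMu|+|tMu|^2$. By (2), both $\phi_\tau''$ and its derivative in $\tau$ are bounded for $\tau\ge1$. So for such $\tau$,

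$$|\phi_\tau''-\phi_2''|\le C\min(1,|tMu|)\le C|tMu|^{p/2}.$$

The mean value theorem now gives

$$\big|\phi_{\tau_+}(y_u)-\phi_{\tau_-}(y_u)-2tq_u\phi_2''(y_u)\big|\le Ct\,|q_u|\,|tMu|^{p/2}.$$

By (8), $\mathbf Eq_u\phi_2''(y_u)=\kappa\,a(u)$, where $\kappa=\mathbf E(\gamma^2-1)\phi_2''(\gamma)=\mathbf E\phi_2^{(4)}(\gamma)$ is nonzero by (3). The Cauchy–Schwarz inequality yields

$$\Big|\mathbf E|\langle x_+,u\rangle|^p-\mathbf E|\langle x_-,u\rangle|^p-2t\kappa\,a(u)\Big|\le Ct\,(\mathbf E|tMu|^p)^{1/2}.\tag{9}$$

Since $\mu$ is $K$-spread, (8) gives $\mathbf E\int|tMu|^2d\mu\le2\theta^2$. Consequently $\mathbf E\|x_\pm\|_\mu^p\le C$ and $\mathbf E\int|tMu|^pd\mu\le C\theta^p$. The latter bound also holds for $\nu$, as one sees by applying (1) to $tMg$ and averaging. Integrating (9) against $\sigma$ and using (1), we get

$$\Big|\int a\,d\sigma\Big|\le C\big(\varepsilon/t+\theta^{p/2}\big).$$

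Take $\theta=(\varepsilon\sqrt{KN/n})^{2/(p+2)}$. If this exceeds $1$, the assertion follows from $|a|\le2$. ∎

**Corollary 7.** *Let $0<p<2$. Let $\mu=\frac1N\sum_{j=1}^N\delta_{v_j}$ be $2$-spread, and let the probability measure $\nu$ satisfy (1) with $\varepsilon\le1$. Then*

$$W(\mu,\nu)^2\le C\,\frac Nn\max_{i\ne j}|\langle v_i,v_j\rangle|+C\big(\varepsilon\sqrt{N/n}\big)^{p/(p+2)}.$$

**Proof:** Let $\alpha=\frac{2N}n\max_{i\ne j}|\langle v_i,v_j\rangle|$. We may assume that $\alpha\le1$. For a unit vector $u$ put $a_j=\langle u,v_j\rangle^2$ and $b=\sum a_j^2$, and let $a_*=a_{j(u)}$ be the largest $a_j$. Note that $\sum a_j\le2N/n$.

The matrix $B=\sum a_jv_j\otimes v_j$ has the same operator norm as the Gram matrix $(\sqrt{a_ia_j}\langle v_i,v_j\rangle)$. Hence

$$b=\langle Bu,u\rangle\le a_*+\alpha\le2.$$

For any choice of signs, the operator $A=\sum\pm(v_j\otimes v_j)\otimes(v_j\otimes v_j)$ satisfies $\|A\|_{\rm HS}^2\le\sum_ib(v_i)\le2N$ and $\|A(u\otimes u)\|_{\rm HS}^2\le b+\alpha^2\le3$. By Proposition 6,

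$$\sum_j\Big|\int a_j^2\,d\sigma\Big|\le\beta:=C\big(\varepsilon\sqrt{N/n}\big)^{p/(p+2)}.$$

Each $\int a_j^2d\mu$ is at least $1/N$, and their sum is at most $1+\alpha$. It follows that

$$\sum_j\Big|\int a_j^2d\nu-\frac1N\Big|\le\alpha+\beta,\qquad\int(1-a_*)\,d\nu\le\alpha+\beta.$$

So the image $\nu'$ of $\nu$ under $u\mapsto v_{j(u)}$ satisfies $W(\nu,\nu')^2\le\alpha+\beta$. Also,

$$\sum_j|a_j^2-1_{\{j=j(u)\}}|=b+1-2a_*^2\le\alpha+4(1-a_*).$$

Thus $\nu'$ is within $C(\alpha+\beta)$ of $\mu$ in total variation, and the corollary follows. ∎

**Remark 8:** Let the $v_j$ be independent and uniform on the sphere, with $Cn\le N\le n^{7/5}$. With probability tending to one as $n\to\infty$, the measure $\mu$ is $2$-spread and the first term in Corollary 7 is $o(1)$. So $W(\mu,\nu)$ is small as soon as $\varepsilon\sqrt{N/n}$ is. On the other hand, for $1\le p<2$, [RR] and [DK] provide a $\nu$ supported on at most half of the $v_j$ which satisfies (1) with $\varepsilon=C\sqrt{n/N}$. For this $\nu$ we have $W(\mu,\nu)\ge1/2$. The threshold for these measures is therefore of order $\sqrt{n/N}$. We do not know whether it is $(n/N)^{1/2+o(1)}$ in general.

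The same example shows that the subspace $Y$ in Corollary 5 is needed. Let $Z\subseteq\ell_p^N$ correspond to $\mu$, let $T_0:Z\to L_p$ have measure $\nu$, and let $N/n\to\infty$. The space $\ell_p^N\oplus_pZ$ has at least half the dimension of $\ell_p^{2N}$, and the distortion of $I\oplus T_0$ tends to $1$. If $T_0=\langle\cdot,\xi\rangle$ were close to an isometry $\langle\cdot,\xi'\rangle$, Gaussian averaging would make $\int|\xi-\xi'|^p$ small. The isometry has measure $\mu$, so $W(\mu,\nu)$ would be small, which it is not.

## Applications.

**Theorem 9.** *Let $1\le p<2$ and $0<\eta,\varepsilon<1$. There are $c=c(p,\eta)>0$ and $C=C(p,\eta,\varepsilon)$ such that every $n$-dimensional subspace $X$ of $L_p$ has at least one of the following properties.*

*(i) If $X$ $(1+\varepsilon)$-embeds into $\ell_p^N$, then $N\ge cn/\varepsilon^2$.*

*(ii) There are a subspace $Y\subseteq X$ with $\dim Y\ge(1-\eta)n$ and a subspace $Z\subseteq L_p$, spanned by at most $Cn$ disjointly supported functions, such that $\operatorname{dist}(x,Z)\le\eta\|x\|$ for all $x\in Y$.*

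**Proof:** Suppose that $X$ $(1+\varepsilon)$-embeds into $\ell_p^N$ with $N<cn/\varepsilon^2$, where $c\le1/9$. Since $N\ge n$, we have $3\varepsilon\le1$. Represent the image of $X$ by an isotropic $\mu=\sum w_j\delta_{v_j}$. Let $T$ be the normalized inverse of the embedding and let $\nu$ be its measure. Fix $0<\delta\le1/100$. We show that, if $c$ is small in terms of $p$ and $\delta$, there is a set $\mathcal N\subseteq S^{n-1}$ with

$$\#\mathcal N\le C(\delta,\varepsilon)\,n,\qquad\int d(u,\mathcal N)^2d\nu\le100\,\delta^2.\tag{10}$$

This suffices. Apply the Claim in the proof of Corollary 5, with $v$ a point of $\mathcal N$ nearest to $u$. The range of $U$ then lies in the span of $\#\mathcal N$ disjoint functions, and (ii) follows when $\delta$ is small in terms of $\eta$.

Let $J=\{j:w_j\ge\delta^4/N\}$ and $D=\delta^{-4}\varepsilon^{-2}$. The atoms outside $J$ have total mass at most $\delta^4$, and

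$$\sum_{j\in J}v_j\otimes v_j\le DI.\tag{11}$$

Define $V:\ell_2(J)\to\mathcal S$ by $Va=\sum a_jv_j\otimes v_j$. Let $A$ be the spectral projection of $VV^*$ for $[\delta^4,\infty)$; its rank is at most $N$. Since $\|(I-A)V\|^2\le\delta^4$, the function $\|(I-A)(u\otimes u)\|_{\rm HS}^2$ has $\mu$-integral at most $2\delta^4$. By Proposition 6 its $\nu$-integral is at most $3\delta^4$ if $c$ is small. So, outside a set of $\nu$-measure at most $3\delta^2$,

$$\|u\otimes u-A(u\otimes u)\|_{\rm HS}\le\delta.$$

Fix such a $u$. We can write $A(u\otimes u)=Va$ with $|a|\le\delta^{-2}$. Let $F=\{j\in J:|a_j|>\delta/D\}$ and $B=\sum_{j\in F}a_jv_j\otimes v_j$. Then

$$\#F\le k:=\lceil D^2\delta^{-6}\rceil,\qquad\sum_{j\in F}|a_j|\le\Lambda:=D\delta^{-5},\qquad\|B-u\otimes u\|\le2\delta.$$

The last bound is in the operator norm and uses (11).

Join $i,j\in J$ by an edge if $|\langle v_i,v_j\rangle|>\theta:=\delta/\Lambda^3$. This graph does not depend on $u$, and by (11) its degrees are at most $D/\theta^2$. Split $B=\sum B_i$ according to the connected components of the graph induced on $F$. Then $\sum\|B_i\|\le\Lambda$ and $\sum_{i\ne i'}\|B_iB_{i'}\|\le\delta/\Lambda$. Therefore

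$$\Big\|B^2-\sum B_i^2\Big\|\le\delta,\qquad\Big\|B^3-\sum B_i^3\Big\|\le2\delta.$$

If all $\|B_i\|\le1/2$, then $\langle B^3u,u\rangle\le\frac12\langle B^2u,u\rangle+3\delta$, which contradicts $\|B-u\otimes u\|\le2\delta$. So some $B_i$ has a unit eigenvector $e$ whose eigenvalue satisfies $|\lambda|>1/2$. Since $e=B_ie/\lambda$, we have $|Be-\lambda e|\le2\delta$. Also $|Be-\langle u,e\rangle u|\le2\delta$. Hence $d(u,e)\le8\delta$.

The vector $e$ lies in the span of the $v_j$ over a connected set of at most $k$ vertices. Such a set is traced by a walk of at most $2k$ steps, so there are at most $N(1+D/\theta^2)^{2k}$ of them. In the unit sphere of each of these spans take a $\delta$-net of at most $(3/\delta)^k$ points, and let $\mathcal N$ be the union of the nets. Since $N\le n/\varepsilon^2$, this gives (10). ∎

**Theorem 10.** *Let $0<r<s\le2$, let $X$ be any $n$-dimensional subspace of $L_s$, and let $n^{-1/2}\le\varepsilon<1$. If $X$ $(1+\varepsilon)$-embeds into $\ell_r^N$, then $N\ge c(r,s)\,n/\varepsilon^2$. If $r\ge1$, the least such $N$ is also at most $C(r)\,n/\varepsilon^2$.*

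**Proof:** The upper bound is the theorem of [RR] and [DK], since $X$ is isometric to a subspace of $L_r$. For the lower bound, constants may depend on $r$ and $s$. We may assume that $s<2$, because Euclidean spaces embed isometrically into every $L_s$. We may also assume that $\varepsilon\le1/3$ and $N\le n^2/4$.

By Lewis's lemma, $\|x\|_X^s=\mathbf E|\langle x,u_1\rangle|^s$ for a symmetric isotropic random unit vector $u_1$ in $\mathbf R^n$. Let $u_1,u_2,\dots$ be independent copies of it. Let $\Gamma_j$ be the arrival times of an independent Poisson process of rate one, and set

$$a_j=\Gamma_j^{-1/s},\qquad|a|=\Big(\sum a_j^2\Big)^{1/2},\qquad\Theta=\sum_ja_ju_j.$$

By LePage's representation ([LT], Section 5.1), $\langle x,\Theta\rangle$ is symmetric $s$-stable with scale $c_s\|x\|_X$. Define a probability measure $\mu$ by

$$\int h\,d\mu=\mathbf E\big(|\Theta|^rh(\Theta/|\Theta|)\big)\big/\,\mathbf E|\Theta|^r.$$

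With $p=r$, the quasi-norm $\|\cdot\|_\mu$ is a multiple of $\|\cdot\|_X$. So the embedding gives a probability measure $\nu$, supported on points $v_1,\dots,v_N$, which satisfies (1) with $3\varepsilon$.

Write $\mathbf E'$ for expectation given $(a_j)$. By the Khinchine–Kahane inequality, $\mathbf E'|\Theta|^q$ is comparable to $|a|^q$ for each $q>0$. In particular, $\mathbf E|\Theta|^r$ is comparable to $\mathbf E|a|^r$, which is finite and depends only on $r$ and $s$.

We first check that $\mu$ is $C$-spread. Given $(a_j)$, the variable $|\Theta|^2$ has mean $|a|^2$ and variance at most $2|a|^4/n$. So the event $|\Theta|^2<|a|^2/2$ has conditional probability at most $8/n$. Splitting according to this event, we get for $|x|=1$

$$\mathbf E'|\Theta|^{r-2}\langle x,\Theta\rangle^2\le\frac{8|a|^r}n+2|a|^{r-2}\,\mathbf E'\langle x,\Theta\rangle^2=\frac{10|a|^r}n,$$

as required.

Let $A$ be the orthogonal projection of $\mathcal S$ onto the span of the $v_j\otimes v_j$. Put $R=u_1\otimes u_2+u_2\otimes u_1$. Then $\|R\|_{\rm HS}^2\ge2$, and $\mathbf E\langle R,B\rangle^2=4\|B\|_{\rm HS}^2/n^2$ for $B\in\mathcal S$. Hence

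$$\mathbf E\|(I-A)R\|_{\rm HS}^2\ge2-4N/n^2\ge1.$$

Let $Z=\|(I-A)(\Theta\otimes\Theta)\|_{\rm HS}^2\le|\Theta|^4$. Multiply the $u_j$ by independent signs, which does not change their joint law. The Walsh coefficient of $\Theta\otimes\Theta$ at the product of the first two signs is $a_1a_2R$. By Bessel's inequality, $\mathbf E'Z\ge a_1^2a_2^2$. By the Cauchy–Schwarz inequality,

$$\mathbf E'\big(|\Theta|^{r-4}Z\big)\ge\frac{(\mathbf E'Z)^2}{\mathbf E'|\Theta|^{8-r}}\ge c\,a_1^4a_2^4\,|a|^{r-8}.$$

The expectation of the right side is positive and depends only on $r$ and $s$. Thus

$$\int\|(I-A)(u\otimes u)\|_{\rm HS}^2\,d\mu\ge c,$$

while the same integral with respect to $\nu$ vanishes. Proposition 6 gives $\varepsilon\sqrt{N/n}\ge c$. ∎

**Remark 11:** Some lower bound on $\varepsilon$ is necessary in Theorem 10. For fixed $n\ge2$ and $r\ge1$, one can take $N\le C(n,r)\,\varepsilon^{-2(n-1)/(n+2r)}$ [Li1]. We do not claim that $n^{-1/2}$ is the best possible restriction.

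## References

[A] D. Alspach, Small into isomorphisms on $L_p$ spaces, Illinois J. Math. 27 (1983).

[B] K. Ball, Volume ratios and a reverse isoperimetric inequality, J. London Math. Soc. 44 (1991).

[BMO] B. Barak, A. Moitra, R. O'Donnell et al., Beating the random assignment on constraint satisfaction problems of bounded degree, APPROX/RANDOM (2015).

[BL] J. Bourgain and J. Lindenstrauss, Projection bodies, Lecture Notes in Math. 1317, Springer (1988).

[BLM] J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, Acta Math. 162 (1989).

[BELM] S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer, Network size and weights size for memorization with two-layers neural networks, NeurIPS (2020).

[DK] F. Dai and E. Kosov, Weighted empirical approximation of $L_p$ norms for $p\in(1,2)$, arXiv:2612.02223.

[D] L. Dor, On projections in $L_1$, Ann. of Math. 102 (1975).

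[DWW] A. Dvoretzky, A. Wald and J. Wolfowitz, Relations among certain ranges of vector measures, Pacific J. Math. 1 (1951).

[FLMT] V. Ferenczi, J. Lopez-Abad, B. Mbombo and S. Todorcevic, Amalgamation and Ramsey properties of $L_p$ spaces, Adv. Math. 369 (2020).

[H] C. Hardin, Isometries on subspaces of $L^p$, Indiana Univ. Math. J. 30 (1981).

[HW] P. Hausladen and W. Wootters, A "pretty good" measurement for distinguishing quantum states, J. Modern Optics 41 (1994).

[HS] D. Hug and R. Schneider, Stability results involving surface area measures of convex bodies, Rend. Circ. Mat. Palermo Suppl. 70 (2002).

[JS] W. B. Johnson and G. Schechtman, Remarks on Talagrand's deviation inequality for Rademacher functions, Lecture Notes in Math. 1470, Springer (1991).

[LT] M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer (1991).

[Le] D. Lewis, Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978).

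[Li1] Y. Li, Optimal embeddings of constant-dimensional subspaces of $L^p$ into $\ell_p^N$, arXiv:2607.11747.

[Li2] Y. Li, A near-optimal lower bound for $\ell_p$-subspace embeddings, arXiv:2608.14201.

[LWW] Y. Li, R. Wang and D. Woodruff, Tight bounds for the subspace sketch problem with applications, SIAM J. Comput. 50 (2021).

[Mi] L. Miclo, Remarques sur l'hypercontractivité et l'évolution de l'entropie pour des chaînes de Markov finies, Séminaire de Probabilités XXXI, Springer (1997).

[MSW] A. Müller-Hermes, D. Stilck França and M. Wolf, Entropy production of doubly stochastic quantum channels, J. Math. Phys. 57 (2016).

[P] G. Pisier, The Volume of Convex Bodies and Banach Space Geometry, Cambridge Univ. Press (1989).

[Pl] A. Plotkin, Continuation of $L^p$-isometries, J. Soviet Math. 2 (1974).

[RR] V. Reis and T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147.

[R] W. Rudin, $L^p$-isometries and equimeasurability, Indiana Univ. Math. J. 25 (1976).

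[S] G. Schechtman, Almost isometric $L_p$ subspaces of $L_p(0,1)$, J. London Math. Soc. 20 (1979).

[SZ] G. Schechtman and A. Zvavitch, Embedding subspaces of $L_p$ into $\ell_p^N$, $0<p<1$, Math. Nachr. 227 (2001).

[XZ] R. Xie and X. Zhao, Computable presentations of separable Lebesgue spaces, arXiv:2610.30565.
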